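# Inference for the General Bilinear Time Series Model without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-sample inference for bilinear time series has relied on a special arrangement of the bilinear terms, on invertibility, or on knowledge of the noise law. This paper treats the model
$$Y_t=\mu+\sum_{i=1}^p\phi_iY_{t-i}+\sum_{j=1}^q\psi_j\varepsilon_{t-j}+\sum_{i=1}^p\sum_{j=1}^qb_{ij}Y_{t-i}\varepsilon_{t-j}+\varepsilon_t$$
with arbitrary orders, an arbitrary matrix $(b_{ij})$ and an unknown noise density. We assume the Lyapunov condition for strict stationarity and the usual root condition on the linear moving average polynomial. We determine exactly when two parameter values generate the same process. For a minimal model with a smooth, positive, rapidly decreasing noise density, we then construct a self-weighted minimum distance estimator. It is strongly consistent and $\sqrt n$-asymptotically normal with a nonsingular covariance matrix, and it yields asymptotically exact confidence intervals. The model need not be invertible, and no moment condition is imposed on the observations.

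## 1 Introduction

The bilinear model of Granger and Andersen (1978), in the form used by Subba Rao (1981), is
$$Y_t=\mu+\sum_{i=1}^p\phi_iY_{t-i}+\sum_{j=1}^q\psi_j\varepsilon_{t-j}+\sum_{i=1}^p\sum_{j=1}^qb_{ij}Y_{t-i}\varepsilon_{t-j}+\varepsilon_t,\tag{1}$$
where the $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2$. Coefficients may be fixed at zero, so we lose nothing by using the same orders $p,q\ge1$ in the linear and bilinear parts.

The estimation theory of (1) has developed case by case. Pham and Tran (1981) proved consistency of least squares for an invertible first-order model. Liu (1990) obtained a normal limit for models with one bilinear term, provided that the derivatives of the residuals are square integrable. Bibi and Ghezal (2018) studied quasi-likelihood estimation in periodic models. Grahn (1995) avoided residuals by using conditional moments in two subclasses, at the price of high moments of $Y_t$. Kalouptsidis et al. (2003) used cumulants when $(b_{ij})$ is triangular, and Hili (2008) used the Hellinger distance when the noise density is known.

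Our starting point is Ling, Peng and Zhu (2015). They explain why conditions on the residuals are so restrictive. For the model
$$Y_t=\mu+\phi Y_{t-2}+bY_{t-2}\varepsilon_{t-1}+\varepsilon_t,\tag{2}$$
they obtain an asymptotically normal estimator that needs neither invertibility nor moments of $Y_t$. Their method works because the mean and variance of $Y_t$ given $\mathcal F_{t-2}$ are observable, where $\mathcal F_t=\sigma(\varepsilon_i:i\le t)$.

This property is lost when a term $Y_{t-i}\varepsilon_{t-j}$ with $j>i$ is present. For $Y_t=bY_{t-1}\varepsilon_{t-2}+\varepsilon_t$, the means of $Y_t$ given $\mathcal F_{t-1},\dots,\mathcal F_{t-4}$ are
$$bY_{t-1}\varepsilon_{t-2},\qquad b^2Y_{t-2}\varepsilon_{t-2}\varepsilon_{t-3},\qquad b^2\sigma^2\varepsilon_{t-3},\qquad 0.$$
Each is either unobserved or uninformative. To our knowledge, even the identifiability of (1) has not been established without invertibility.

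General methods do not fill this gap. Forneron (2023) estimates dynamic models with an unknown noise density by matching characteristic functions, following Carrasco and Florens (2000). He assumes identification, and he assumes a mean-square contraction, which excludes the heavy-tailed solutions of (1). Alquier et al. (2026) study related kernel distances for parametric models.

We settle identifiability for (1) and construct a $\sqrt n$-asymptotically normal estimator. The basic observation is that the bilinear terms are switched off while the observations stay near zero. During such a run, even a non-invertible model reveals its noise, and this identifies the parameters. Identification through events of vanishing probability often precludes the rate $\sqrt n$ (Khan and Tamer, 2010), and most of our work goes into showing that here it does not. There are two main steps.

1. After self-weighting, the stationary law responds to a change of the noise density through a smooth kernel.
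2. A run of length of order $\ln|\xi|$ isolates the frequency $\xi$ of the noise density, at a cost polynomial in $|\xi|$.

Together they give an inequality of Fredholm type, which separates the coefficients from the unknown density.

Several tools are borrowed. Self-weights that depend on the whole past are due to Ling (2007). The use of algebraic geometry for polynomial Markov chains goes back to Mokkadem (1990). We also use a finite-dimensional form of Malliavin's integration by parts, the telescoping argument of linear response theory (see Hairer and Majda, 2010), and the Hilbert space approach to minimum distance estimation of Millar (1984).

The results are stated in Section 2 and illustrated in Section 3. Section 4 discusses their scope, and Section 5 contains the proofs.

## 2 Estimation and Asymptotic Results

Let $\theta\in\mathbb R^d$ collect the coefficients of (1) that are not fixed at zero. Let $f$ be the density of $\varepsilon_t$, and write $\beta=(\theta,f)$, with true value $\beta_0=(\theta_0,f_0)$. Put $r=p+q$ and
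$$X_t=(Y_t,\dots,Y_{t-p+1})^\top,\qquad Z_t=(X_t^\top,\varepsilon_t,\dots,\varepsilon_{t-q+1})^\top\in\mathbb R^r.$$
Then (1) reads
$$Y_t=m_\theta(Z_{t-1})+\varepsilon_t,\qquad Z_t=F_\theta(Z_{t-1},\varepsilon_t),$$
where $m_\theta$ and $F_\theta$ are polynomial maps and $m_\theta$ is linear in $\theta$. We write $F_\theta^n(z,x)$ for the state reached from $z$ with noise values $x\in\mathbb R^n$.

We also have $X_t=A_tX_{t-1}+B_t$. Here $A_t$ is the companion matrix with first row $(\phi_i+\sum_jb_{ij}\varepsilon_{t-j})_{i\le p}$, and $B_t=(\mu+\varepsilon_t+\sum_j\psi_j\varepsilon_{t-j},0,\dots,0)^\top$. Call $\beta$ *admissible* if the following hold.

* **(A1)** $\lim_n n^{-1}E_\beta\ln\|A_n\cdots A_1\|<0$.
* **(A2)** $\psi(x)=1+\sum_j\psi_jx^j$ has no zero in the closed unit disc.
* **(A3)** $f$ is positive and Lipschitz, and has mean zero.

Under (A1) there is a unique strictly stationary solution. It is causal and ergodic, and it attracts the solution started from any state (Bougerol and Picard, 1992). Condition (A2) is void when there is no linear moving average part, and it is needed already for Gaussian ARMA models. It places no restriction on $(b_{ij})$ and does not make (1) invertible.

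**Theorem 1.** *Two admissible pairs $\beta$ and $\beta_0$ give the same law to $\{Y_t\}$ if and only if $f=f_0$ and $m_\theta(Z_0)=m_{\theta_0}(Z_0)$ almost surely under $\beta_0$.*

Thus $f$ is always identified. The vector $\theta$ is identified exactly when it would be if the noise were observed, that is, when the regressors in (1) are linearly independent.

For estimation we use an analogue of the ARMA condition of no common factors. Call $\beta_0$ *minimal* if no nonzero polynomial on $\mathbb R^r$ vanishes at $Z_0$ almost surely.

**Remark 1.** Put $e^*=-\mu/\psi(1)$ and $z^*_\theta=(0,\dots,0,e^*,\dots,e^*)^\top$, so that $F_\theta(z_\theta^*,e^*)=z_\theta^*$. An admissible pair is minimal if and only if, for some $n$, the Jacobian of $x\mapsto F^n_\theta(z^*_\theta,x)$ has rank $r$ somewhere. Necessity is shown in Step 1 of Lemma 3. For sufficiency, the support of $Z_0$ is closed and invariant under each map $F_\theta(\cdot,x)$. It contains $z^*_\theta$, which is the limit of the state along a run of zero outputs, and hence it contains an open set.

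If one value of $\theta$ passes this rank test, then all values outside a proper algebraic set do. This is the case whenever $\phi_p$ is free, since $Y_t=\frac12Y_{t-p}+\varepsilon_t$ passes.

We now define the estimator. The self-weights are
$$w_t=\exp\Big(-\sum_{j\ge0}a_jY_{t-j}^2\Big),\qquad a_j=\exp(-j^{1/4}).$$
Given an initial state $z$ and outputs $y=(y_1,y_2,\dots)$, let $e_t(\theta,z;y)$ be the residuals obtained by solving (1) recursively for the noise. Fix a smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $N\ge0$ and $y\in\mathbb R^{N+1}$, define
$$\varphi_N(y)(\vartheta,\omega,\xi)=\exp\{\mathrm i\xi\,e_{N+1}(\vartheta,0;y)\}\prod_{t=1}^N\chi(y_t)e^{\mathrm i\omega_ty_t}.$$
Here $(\omega,\xi)\in\mathbb R^{N+1}$, and $\vartheta$ ranges over a bounded open cube $\mathcal Q$ containing all candidate values of $\theta$.

Let $\varpi$ be the law with density proportional to $(1+x^2)^{-d-3}$, and let $H^d(\mathcal Q)$ be the Sobolev space of order $d$. We regard $\varphi_N(y)$ as an element of $\mathbb H_N=L^2(\varpi^{\otimes(N+1)};H^d(\mathcal Q))$. For a small constant $\lambda>0$, put
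$$\Phi_t=\Big(Y_{t+1},\ Y_{t+1}^2,\ \big(\lambda^N\varphi_N(Y_{t+1},\dots,Y_{t+N+1})\big)_{N\ge0}\Big).$$
This is an element of the real Hilbert space $\mathbb H=\mathbb R^2\oplus\bigoplus_N\mathbb H_N$.

Given $Y_1,\dots,Y_n$, compute $\tilde w_t$ and $\tilde\Phi_t$ by setting all unobserved values to zero. Let
$$M_n=\frac{\sum_{t=1}^{n-1}\tilde w_t\tilde\Phi_t}{\sum_{t=1}^{n-1}\tilde w_t},\qquad M(\beta)=\frac{E_\beta(w_0\Phi_0)}{E_\beta w_0}.$$
The estimator $\hat\beta_n=(\hat\theta_n,\hat f_n)$ is a measurable minimizer of $\|M_n-M(\beta)\|$ over the parameter space $\mathcal B$. We set $\hat\sigma_n^2=\int x^2\hat f_n(x)\,dx$.

To describe $\mathcal B$, write $\langle x\rangle=1+|x|$. Let $\mathcal S$ be the Schwartz space, with norms $\|h\|_k=\max_{i\le k}\sup_x\langle x\rangle^k|h^{(i)}(x)|$, and let $\mathcal S_0=\{h\in\mathcal S:\int h=\int xh=0\}$. A direction $\Delta$ is *feasible* if $\beta_0+\epsilon\Delta\in\mathcal B$ for all small $\epsilon>0$. We call $\beta_0$ *interior* if the feasible directions are dense in $\mathbb R^d\times\mathcal S_0$.

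**Theorem 2.** *Let $\mathcal B$ be a compact subset of $\mathbb R^d\times\mathcal S$ consisting of admissible pairs. There is $\lambda_0>0$, depending only on $\mathcal B$, $\chi$ and $\mathcal Q$, with the following property. If $0<\lambda\le\lambda_0$ and $\beta_0\in\mathcal B$ is minimal and interior, then as $n\to\infty$:*

*(a) $\hat\beta_n\to\beta_0$ almost surely;*

*(b) $\sqrt n\begin{pmatrix}\hat\theta_n-\theta_0\\ \hat\sigma_n^2-\sigma_0^2\end{pmatrix}\overset d\to N(0,V)$, where $V$ is given in (17);*

*(c) $V$ is positive definite.*

**Remark 2.** Here is a suitable parameter space. Take a compact set $\Theta$ on which (A2) holds, a positive continuous function $\underline f$, constants $K_k\ge(k!)^3$, an integer $l$ and $\kappa,\rho\in(0,1)$. Let $\mathcal B$ consist of all $\theta\in\Theta$ and centred densities $f$ such that
$$f\ge\underline f,\qquad \|f\|_k\le K_k\ \text{ for all }k,\qquad E_\beta\|A_l\cdots A_1\|^\kappa\le\rho.$$
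Suppose that $\theta_0$ is interior to $\Theta$, $f_0>\underline f$, $\sup_k\|f_0\|_k/K_k<1$, and the last inequality is strict at $\beta_0$. Then $(u,h)$ is feasible for every $u$ and every compactly supported $h\in\mathcal S_0$ of Gevrey order two, so $\beta_0$ is interior. Every admissible pair with $f_0\in\mathcal S$ is interior to a set of this kind. Normal densities, finite normal mixtures and logistic densities all belong to $\mathcal S$.

Confidence intervals can be formed without computing $V$, by the group method of Ibragimov and Müller (2010).

**Theorem 3.** *Under the assumptions of Theorem 2, let $\alpha_0$ be a nontrivial linear combination of the entries of $(\theta_0,\sigma_0^2)$. Fix $k\ge2$, and estimate $\alpha_0$ separately on $k$ consecutive blocks of length $\lfloor n/k\rfloor$. Let $\bar\alpha$ and $S$ be the sample mean and standard deviation of the $k$ estimates. Then $\sqrt k(\bar\alpha-\alpha_0)/S$ converges in law to Student's $t_{k-1}$.*

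## 3 Examples

**Example 1.** Consider $Y_t=\mu+\phi Y_{t-1}+bY_{t-1}\varepsilon_{t-2}+\varepsilon_t$. Condition (A1) is $E\ln|\phi+b\varepsilon_1|<0$, and (A2) is void. Starting from $z^*_\theta$, we have $Z_3=(Y_3,x_3,x_2)$ and
$$\partial Y_3/\partial x_1=bY_2+(\phi+bx_1)(\phi+be^*).$$
By Remark 1, the model is minimal unless $\phi=b=0$.

The error in the recursive residuals at the true parameter satisfies $\delta_t=-bY_{t-1}\delta_{t-2}$. It explodes exponentially when $E\ln|bY_1|>0$. For any $b\ne0$ this occurs once $|\mu|$ is large, because $Y_1$ is a nonconstant affine function of $\mu$ and has density at most $\sup f$. Theorems 1–3 apply for every $\mu$.

**Example 2.** In model (2), $Z_3=(Y_3,Y_2,x_3)$, and the Jacobian determinant in Remark 1 is $\pm(\phi+bx_2)$. The model is again minimal unless $\phi=b=0$. Theorem 2 covers the stationary solutions with $\phi^2+b^2\sigma^2\ge1$, which have infinite variance. It also gives a $\sqrt n$ normal limit for the estimator of $b$ when $b=0$ and $\phi\neq0$. At those points the estimator of $b$ in Ling et al. (2015) converges at rate $n^{1/4}$.

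## 4 Conclusions

Standard $\sqrt n$ inference is possible for bilinear models of all orders and all coefficient patterns, without invertibility, moments of the observations or knowledge of the noise law.

The results have limits. Theorem 2 asks more of the noise than the fourth moment that suffices for model (2), although Theorem 1 needs only (A3). Terms $Y_{t-i}\varepsilon_t$ involving the current noise, which some definitions of the bilinear model allow, are not covered. We make no claim of efficiency, and we have not studied the numerical implementation or the finite-sample behaviour of the estimator.

## 5 Proofs

The constants $C<\infty$, $c>0$ and $\rho\in(0,1)$ may change from line to line. Let $G_\theta(z;y)$ be the state reached from $z$ when the outputs are $y\in\mathbb R^n$. The density of $(Y_1,\dots,Y_n)$ given $Z_0=z$ is
$$L_\beta(z;y)=\prod_{t=1}^nf\big(e_t(\theta,z;y)\big).$$
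Quantities without a parameter subscript, such as $m,F,G,L,z^*$ and $E$, are evaluated at $\beta_0$. We write $E_z$ for expectation given $Z_0=z$, and $0^N$ for a string of $N$ zeros.

The sets $F^n(z^*,\mathbb R^n)$ increase with $n$, because $z^*$ is a fixed point. Call their union $\mathcal R$. The chain started at $z^*$ stays in $\mathcal R$ and converges in law to $Z_0$. Hence
$$\text{a polynomial that vanishes on }\mathcal R\text{ vanishes at }Z_0\text{ almost surely.}\tag{3}$$

**Lemma 1.** *Let $\beta$ and $\beta_0$ be admissible.*

*(a) The product $\Lambda_N(z)=\prod_{t\le N}\{f_0(e_t(\theta_0,z;0^N))/f_0(e^*)\}$ has a positive limit for each $z$. It is bounded uniformly in $N$ and $z$, and remains so if one or two factors are deleted.*

*(b) Suppose that, for some probability measures $\pi'$ and $\pi$,*
$$\int L_\beta(z;y)\,\pi'(dz)=\int L(z;y)\,\pi(dz)\quad\text{for all }y\in(-1,1)^N\times\mathbb R\text{ and all }N\ge0.$$
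*Then $f=f_0$, and $m_\theta=m$ on $\mathcal R$.*

*Proof.* (a) For $t>p$, the differences $e_t-e^*$ solve the homogeneous linear recursion with polynomial $\psi$. By (A2) they tend to zero exponentially, so $G(z;0^N)\to z^*$. By (A3), $\Lambda_N(z)$ has a positive limit.

A Lipschitz density is bounded and vanishes at infinity. Divide the times $t>p$ into blocks of length $q$. For $R$ large, a block containing a value with $|e_t-e^*|>R$ contributes a factor at most one. From the first block with no such value onwards, $|e_t-e^*|$ is bounded by $CR$ times a geometric sequence, so the remaining product is bounded. The first $p$ factors, an incomplete last block and blocks with deleted factors only change the constant.

(b) Let $\mathsf p(y)$ be the common value of the two integrals. We have
$$L(z;0^N,y)=L(z;0^N)\,L(G(z;0^N);y).$$
By (a) and dominated convergence, $\mathsf p(0^N,y)/\mathsf p(0^N)\to L(z^*;y)$. The same argument applies to $\beta$. Hence $L_\beta(z_\theta^*;y)=L(z^*;y)$ on $(-1,1)^{n-1}\times\mathbb R$ for every $n$.

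For $n=1$, this says that the translates of $f$ and $f_0$ by their respective values of $e^*$ coincide. Both densities are centred, so $z_\theta^*=z^*$ and $f=f_0$. Now divide consecutive identities and let the last output range over $\mathbb R$. This shows that the two models have the same residuals, and hence the same states. Therefore $m_\theta=m$ at $G(z^*;y)$ for $y\in(-1,1)^n$. This is a polynomial identity in $y$, so it holds for all $y$. ∎

From now on the assumptions of Theorem 2 are in force. Let $Z_t^z$ be the chain started from $z$ and driven by the same noise as $Z_t$.

**Lemma 2.** *There is $\kappa\in(0,1)$ such that the following hold uniformly over $\mathcal B$.*

*(a) $E_\beta\|A_t\cdots A_1\|^\kappa\le C\rho^t$, $E_\beta|Z_0|^\kappa\le C$, and $E_\beta|Z_t^z-Z_t|^\kappa\le C\rho^t\langle z\rangle^C$.*

*(b) The stationary solutions for $\beta$ and $\beta'$ can be coupled so that $E|Z_t-Z_t'|^\kappa\le C(|\theta-\theta'|+\|f-f'\|_{L^1})^c$ for all $t$.*

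*Proof.* Fix $\beta$. By (A1), $E_\beta\|A_l\cdots A_1\|^{2\kappa}<1$ for some $l\ge q$ and some small $\kappa$. This inequality persists near $\beta$. Products over consecutive blocks of length $l$ are 1-dependent. The Cauchy–Schwarz inequality, applied to the odd and the even blocks, gives the first bound near $\beta$. Compactness and Jensen's inequality make it uniform.

After reducing $\kappa$, the other two bounds follow from Hölder's inequality and the identities
$$X_0=\sum_{j\ge0}A_0\cdots A_{1-j}B_{-j},\qquad X_t^z-X_t=A_t\cdots A_{q+1}(X_q^z-X_q).$$

For (b), couple the noises independently over time, with $P(\varepsilon_t\ne\varepsilon_t')\le\|f-f'\|_{L^1}$. Then
$$E\|A_t-A_t'\|+E|B_t-B_t'|\le C\big(|\theta-\theta'|+\|f-f'\|_{L^1}^{1/2}\big).$$
Reduce $\kappa$ again, and apply Hölder's inequality to each term of
$$X_0-X_0'=\sum_{j\ge0}A_0\cdots A_{1-j}\{(A_{-j}-A_{-j}')X_{-j-1}'+B_{-j}-B_{-j}'\}.\qquad∎$$

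In particular, $\sum_ja_jY_{-j}^2$ has a uniformly bounded moment of order $\kappa/2$, so $\inf_{\mathcal B}E_\beta w_0>0$.

For functions on $\mathbb R^r$, put $\|g\|_{k,\nu}=\max_{|\alpha|\le k}\sup_z\langle z\rangle^{-\nu}|\partial^\alpha g(z)|$. Let $P_\beta$ be the transition operator of $Z_t$. The next lemma shows that a high power of $P$ is smoothing of any prescribed order.

**Lemma 3.** *(a) For every $k$ there are $l$ and $C$ with the following property. For all bounded continuous $g$ and all $\alpha_1,\dots,\alpha_l\in[0,1]$, the function*
$$\bar g(z)=E_z\Big[\exp\Big(-\sum_{t=1}^l\alpha_tY_t^2\Big)g(Z_l)\Big]$$
*satisfies $\|\bar g\|_{k,C}\le C\|g\|_\infty$.*

*(b) For bounded continuous $g$, $|P^tg(z)-Eg(Z_0)|\le C\rho^t\langle z\rangle^C\|g\|_\infty$.*

*Proof. Step 1: full rank from every state.* The ideals of polynomials vanishing on $F^n(z^*,\mathbb R^n)$ are prime and decrease with $n$. Chains of prime ideals in $r$ variables have bounded length, so these ideals are eventually constant. By (3) and minimality, they are eventually zero. The components of $F^n(z^*,\cdot)$ are then algebraically independent, so its Jacobian has rank $r$ somewhere. It follows that $F$ itself has rank $r$ on a dense open subset of $\mathbb R^{r+1}$.

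Let $\Sigma_n$ be the set of $z$ for which $F^n(z,\cdot)$ has rank less than $r$ everywhere. These sets are algebraic, and they decrease because $F$ has rank $r$ on a dense open set. By Hilbert's basis theorem, $\Sigma_n=\Sigma_{n_1}$ for some $n_1$ and all $n\ge n_1$.

The set $\Sigma_{n_1}$ is closed. It is invariant under each $F(\cdot,x)$, since full rank from $F(z,x)$ in $n$ steps implies full rank from $z$ in $n+1$ steps. If it were nonempty, it would contain $Z_0$ almost surely, and minimality would force it to equal $\mathbb R^r$. But it does not contain $z^*$. So it is empty.

*Step 2: negative moments.* Let $\mathsf J=\partial_xF^{n_1}(z,x)$ and $\Gamma_*(z,x)=\det(\mathsf J\mathsf J^\top)$. By Step 1, the sum of the squared coefficients of $\Gamma_*(z,\cdot)$ is a strictly positive polynomial in $z$. We use two classical facts.

* A strictly positive polynomial is at least $c\langle z\rangle^{-C}$ (Hörmander, 1958).
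* A nonzero polynomial $Q$ of degree at most $\nu$ on a cube $I\subset\mathbb R^n$ satisfies $\mathrm{Leb}\{x\in I:|Q|\le\eta\sup_I|Q|\}\le4n\,\mathrm{Leb}(I)\,\eta^{1/\nu}$ (Brudnyi and Ganzburg, 1973).

Let the $x_t$ be i.i.d. with density $\bar f$ proportional to $\sum_{i\le k+1}|f_0^{(i)}|$. This density is bounded and has all moments. Apply the second fact on a cube whose side is a small power of $1/\eta$, and Markov's inequality outside the cube. For some $c_0>0$ we obtain
$$P\{\Gamma_*(z,x)\le\eta\}\le C\eta^{c_0}\langle z\rangle^C.$$

Take $l=n_1n_2$ and split $x\in\mathbb R^l$ into $n_2$ blocks $x^{(i)}$. Let $z^{(i)}$ be the state after block $i$, with $z^{(0)}=z$. Put $\Gamma_i=\Gamma_*(z^{(i-1)},x^{(i)})$ and $\Gamma=\sum_i\Gamma_i$. Successive conditioning gives, for $R\ge1$ and any $\nu$,
$$P(\Gamma\le\eta)\le(C\eta^{c_0}R^C)^{n_2}+P\big(\max_i|z^{(i)}|>R\big)\le(C\eta^{c_0}R^C)^{n_2}+C'\langle z\rangle^{C'}R^{-\nu},$$
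where only $C'$ depends on $n_2$ and $\nu$. Choose $R=\eta^{-c_0/(2C)}$, then $n_2$ with $c_0n_2/2>4k+4$, and then $\nu$ large. This yields
$$\int\Gamma^{-4k-4}\prod_t\bar f(x_t)\,dx\le C\langle z\rangle^C.\tag{4}$$

*Step 3: integration by parts.* Write $\partial_j$ for the derivative in the $j$th coordinate of $z$, and put $\mathsf J_i=\partial z^{(i)}/\partial x^{(i)}$. Then
$$\Gamma_i\,\partial_jz^{(i)}=\mathsf J_i\big\{\mathsf J_i^\top\mathrm{adj}(\mathsf J_i\mathsf J_i^\top)\,\partial_jz^{(i)}\big\}.$$
The final state depends on $z$ and $x^{(i)}$ only through $z^{(i)}$. Summing over $i$ therefore gives a polynomial vector field $V_j$ with $\Gamma\,\partial_jF^l=(\partial_xF^l)V_j$. For smooth $g$, and for a smooth amplitude $\mathsf a(z,x)$ that decreases rapidly in $x$ and vanishes where $\Gamma$ is small,
$$\partial_j\int g(F^l)\,\mathsf a\,dx=\int g(F^l)\big\{\partial_j\mathsf a-\mathrm{div}_x(\mathsf aV_j/\Gamma)\big\}\,dx.$$
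By approximation, this also holds for bounded continuous $g$.

Take $\mathsf a=\varsigma(\Gamma/\eta)\exp(-\sum_t\alpha_tY_t^2)\prod_tf_0(x_t)$, where $\varsigma$ is smooth, vanishes near zero and equals one on $[1,\infty)$. After at most $k+1$ differentiations, the amplitude is bounded, uniformly in $\eta$, by
$$C\langle z\rangle^C\langle x\rangle^C(1+\Gamma^{-2k-2})\prod_t\bar f(x_t).$$
By (4), its integral is at most $C\langle z\rangle^C$. Letting $\eta\to0$ and using the Arzelà–Ascoli theorem proves (a).

For (b), part (a) with $k=1$ gives
$$|P^lg(z)-P^lg(z')|\le C\|g\|_\infty\min\{1,|z-z'|\langle z'\rangle^C\}.$$
Evaluate this at $(Z^z_{t-l},Z_{t-l})$. Bound the minimum by a small power of its second entry, and use Lemma 2(a). ∎

Let $\pi_\beta(g)=E_\beta\{w_0g(Z_0)\}/E_\beta w_0$. The probability measure $\pi_\beta$ has moments of all orders, bounded uniformly over $\mathcal B$. For a direction $\Delta=(u,h)$, put $|\Delta|_J=|u|+\|h\|_J$. A dot denotes the derivative at $\beta_0$ in the direction $\Delta$.

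**Lemma 4.** *There are vectors $v_g\in\mathbb R^d$ and functions $R_g$ on $\mathbb R$, both linear in $g$, such that*
$$|v_g|+\|R_g\|_k\le C_{k,\nu}\|g\|_{k,\nu}\qquad\text{for all }k\ge1,\ \nu\ge0,\tag{5}$$
*and such that $\dot\pi(g)=u^\top v_g+\int R_gh$ has the following property. For every $\nu$ there are $J,C,c$ such that, for $\beta=\beta_0+\Delta\in\mathcal B$,*
$$|\pi_\beta(g)-\pi(g)|\le C\|g\|_{1,\nu}|\Delta|_J^{c},\qquad|\pi_\beta(g)-\pi(g)-\dot\pi(g)|\le C\|g\|_{2,\nu}|\Delta|_J^{1+c}.$$

*Proof.* Subtracting a constant, we may assume that $\pi(g)=0$. For $t\ge r$, any initial law and $0<a\le1$,
$$E_\beta\big\{e^{-a|X_t|^2}\langle Z_t\rangle^\nu\big\}\le C_\nu a^{-\nu/2}.\tag{6}$$
Put $W_j(z)=\exp(-a_jz_1^2)$, and define $g_0=W_0g$ and $g_{j+1}=W_{j+1}Pg_j$. Let $\iota_j$ be the same sequence started from the constant function 1. By (6), $\|g_r\|_\infty\le C\|g\|_{0,\nu}$. Also,
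$$0\le\iota_j\le1,\qquad E\iota_j(Z_0)\ge Ew_0>0,\qquad Eg_j(Z_0)\to E\{w_0g(Z_0)\}=0.$$

*Step 1: decay of $g_j$.* Let $Q_i$ be the operator that carries out the recursion from index $i^2$ to index $j=(i+1)^2$:
$$Q_i\tilde g(z)=W_j(z)\,E_z\Big[\prod_{t=1}^{2i}W_{j-t}(Z_t)\,\tilde g(Z_{2i+1})\Big].$$
Let $i\ge r$, and let $\tilde g$ be continuous with $\|\tilde g\|_\infty\le1$ and $E\tilde g(Z_0)=0$. If the factors with $t>i$ are replaced by one, Lemma 3(b) and (6) bound the result by $C\rho^ie^{C\sqrt i}$.

To bound the error of this replacement, use $1-W_{j-t}(Z_t)\le e^{-\kappa\sqrt i/2}|Y_t|^\kappa$. Keep the factors with $t\le r$, apply Lemma 2(a) from time $r$, and then apply (6). The error is at most $Ci\,e^{-\kappa\sqrt i/2}(1+\rho^ie^{C\sqrt i})$. Both bounds are uniform in $z$. Hence $\|Q_i\tilde g\|_\infty\le\epsilon_i$, where $\epsilon_i\to0$.

Write $g_{i^2}=c_i\iota_{i^2}+\tilde g_i$ with $E\tilde g_i(Z_0)=0$. Then $g_{(i+1)^2}=c_i\iota_{(i+1)^2}+Q_i\tilde g_i$, and so
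$$|c_{i+1}-c_i|+\|\tilde g_{i+1}\|_\infty\le C\epsilon_i\|\tilde g_i\|_\infty.$$
Since $c_i\to0$, both $|c_i|$ and $\|\tilde g_i\|_\infty$ are at most $C2^{-i}\|g\|_{0,\nu}$. The norms $\|g_j\|_\infty$ are nonincreasing, so $\|g_j\|_\infty\le C2^{-\sqrt j}\|g\|_{0,\nu}$ for $j\ge r$.

Apply Lemma 3(a) to $g_{j-l}$ when $j\ge l+r$, and differentiate directly for smaller $j$. This gives
$$|\partial^\alpha g_j(z)|\le C2^{-\sqrt j}\langle z\rangle^CW_j(z)^{1/2}\|g\|_{k,\nu},\qquad|\alpha|\le k,\ j\ge0,\tag{7}$$
where $C$ depends on $k$ and $\nu$.

*Step 2: the kernel.* Put $w^{(j)}=\prod_{i>j}W_i(Z_{-i})$. The Markov property gives
$$E_\beta\{w^{(j)}g_j(Z_{-j})\}-E_\beta\{w^{(j+1)}g_{j+1}(Z_{-j-1})\}=E_\beta\{w^{(j)}(P_\beta-P)g_j(Z_{-j-1})\}.$$
Summing over $j$, we obtain
$$\pi_\beta(g)=\frac1{E_\beta w_0}\sum_{j\ge0}E_\beta\{w^{(j)}(P_\beta-P)g_j(Z_{-j-1})\}.\tag{8}$$
Define $\dot\pi(g)$ by replacing $E_\beta$ in (8) with $E$, and $(P_\beta-P)g_j$ with
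$$\dot Pg_j(z)=m_u(z)\int(\partial_1g_j)(F(z,x))f_0(x)\,dx+\int g_j(F(z,x))h(x)\,dx.$$
In particular,
$$R_g(x)=\frac1{Ew_0}\sum_{j\ge0}E\{w^{(j)}g_j(F(Z_{-j-1},x))\}.$$
The first coordinate of $F(z,x)$ is $x+m(z)$. Hence, for every $\nu'$,
$$\langle x\rangle^{\nu'}W_j(F(z,x))^{1/2}\le Ca_j^{-\nu'/2}\langle m(z)\rangle^{\nu'}.$$
Together with (6) and (7), this bounds $|v_g|+\|R_g\|_k$ by $C\|g\|_{k,\nu}\sum_j2^{-\sqrt j}e^{Cj^{1/4}}$. The series converges, which proves (5).

*Step 3: the remainder.* Let $\|g\|_{2,\nu}\le1$. By (7) and Taylor's formula, for $J$ large,
$$\|(P_\beta-P-\dot P)g_j\|_{0,C}\le C2^{-\sqrt j}|\Delta|_J^2,\qquad\|\dot Pg_j\|_{1,C}\le C2^{-\sqrt j}|\Delta|_J.$$
It remains to compare $E_\beta$ with $E$. Let $\|\tilde g\|_{1,C}\le1$ and $j\ge-1$. Under the coupling of Lemma 2(b), the two values of $w^{(j)}\tilde g(Z_{-j-1})$ differ by at most
$$C\big(\langle Z_{-j-1}\rangle+\langle Z'_{-j-1}\rangle\big)^C\Big(|Z_{-j-1}-Z'_{-j-1}|+\sum_{i\ge0}a_i^{1/2}|Y_{-i}-Y'_{-i}|\Big).$$
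So the difference has a moment of some small positive order bounded by $C|\Delta|_J^c$. By (6), its fourth moment is at most $Ce^{C(j+1)^{1/4}}$. Interpolation between these two moments bounds its mean absolute value by $Ce^{C(j+1)^{1/4}}|\Delta|_J^c$, with a smaller $c$.

The case $j=-1$ controls $E_\beta w_0-Ew_0$ and gives the first inequality of the lemma. Substitution in (8) gives the second. ∎

The proofs of Lemmas 2 and 4 use neither (A2) nor the zero mean for $\beta\ne\beta_0$. They therefore apply to any compact family of pairs with Schwartz densities that satisfy (A1).

**Lemma 5.** *For $\lambda\le\lambda_0$ the following hold.*

*(a) $M$ is continuous on $\mathcal B$. There are $J$ and a linear map $D:\mathbb R^d\times\mathcal S_0\to\mathbb H$ such that $\|D\Delta\|\le C|\Delta|_J$ and, for $\beta_0+\Delta\in\mathcal B$,*
$$\|M(\beta_0+\Delta)-M(\beta_0)-D\Delta\|\le C|\Delta|_J^{1+c}.$$

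*(b) $M_n\to M(\beta_0)$ almost surely. With $\Psi_t=w_t\{\Phi_t-M(\beta_0)\}/Ew_0$,*
$$\Xi_n:=\sqrt n\{M_n-M(\beta_0)\}=n^{-1/2}\sum_{t=1}^n\Psi_t+o_p(1),$$
*and $\Xi_n$ converges in law to a centred Gaussian element of $\mathbb H$.*

*Proof.* On $\mathcal Q\times[-2,2]^N$, the derivatives of $e_{N+1}(\vartheta,0;y)-y_{N+1}$ of any fixed order are at most $C^{N+1}$. The law $\varpi$ has moments up to order $2d+4$. Hence $\varphi_N:\mathbb R^{N+1}\to\mathbb H_N$ is twice continuously differentiable, and it and these derivatives are bounded by $C^{N+1}$.

The polynomial $F^t_\theta(z,x)$ has degree at most $q+1$ in $z$ and in each $x_i$, and degree at most $t$ in $\theta$. Its coefficients have absolute sum at most $C^t$. So its derivatives of order at most $k$ in $(\theta,z,x)$ are bounded by
$$C_k^t\,\langle z\rangle^{q+1}\prod_{i\le t}\langle x_i\rangle^{q+1}.\tag{9}$$

Let $K_\beta(z)=E_\beta(\Phi_0\mid Z_0=z)$. Its $N$th component is an integral against $\prod_{t\le N+1}f(x_t)$. Expand the integrand to second order in $\theta$, and expand the product in $f-f_0$. By (9), each term carries a factor at most $C(C\lambda)^N$, where $C$ depends only on $\mathcal B$, $\chi$ and $\mathcal Q$. Choose $\lambda_0$ so that $C\lambda_0\le1/2$ for all these constants. Then, for some $\nu$ and $J$,
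$$\|K\|_{2,\nu}\le C,\qquad\|\dot K\|_{1,\nu}\le C|\Delta|_J,\qquad\|K_\beta-K-\dot K\|_{0,\nu}\le C|\Delta|_J^2.$$
Now $M(\beta)=\pi_\beta(K_\beta)$. Apply Lemma 4 to inner products with unit vectors of $\mathbb H$. This gives the expansion in (a), with
$$D\Delta=\dot\pi(K)+\pi(\dot K).$$

Next regard $w_0$ and $w_0\Phi_0$ as functions of a path $\mathbf y\in\mathbb R^{\mathbb Z}$. Their values at $\mathbf y$ and $\mathbf y'$ differ by at most
$$C\big(\langle y_1\rangle+\langle y_1'\rangle\big)^2\sum_{j\in\mathbb Z}a_{|j|}^{1/2}|y_j-y_j'|.\tag{10}$$
By (6), they have uniformly bounded fourth moments. Lemma 2(b) and interpolation of moments give the continuity of $M$.

Let $\Psi_0'$ be computed after resampling the noise outside $[-k,k]$. By Lemma 2(a), (10) and interpolation,
$$E\|\Psi_0-\Psi_0'\|^2\le C\exp(-ck^{1/4}).\tag{11}$$
Centred functions of an i.i.d. sequence with summable $L^2$ approximation errors satisfy the functional central limit theorem (Billingsley, 1968, Theorem 21.1). This applies to every scalar projection of $\Psi_t$.

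For tightness, let $\Pi_j$ be the projection onto the orthogonal complement of the first $j$ vectors of an orthonormal basis. Then
$$\sup_nE\Big\|n^{-1/2}\sum_{t\le n}\Pi_j\Psi_t\Big\|^2\le\sum_{k\in\mathbb Z}\big|E(\Pi_j\Psi_0,\Pi_j\Psi_k)_{\mathbb H}\big|.$$
The right side tends to zero as $j\to\infty$, by (11) and dominated convergence.

Finally, setting the unobserved values to zero changes the sums in $M_n$ by at most $C+\sum_{t\ge1}|\tilde w_t-w_t|(1+\|\Phi_t\|)$. This series has a finite fractional moment. The ergodic theorem and Slutsky's lemma complete the proof. ∎

We record which statistics can be read off from $\Phi_0$. Evaluation at $\vartheta=\theta_0$ is continuous on $H^d(\mathcal Q)$. A Schwartz function divided by the density of $\varpi$ lies in $L^2(\varpi)$. By Fourier inversion, every function
$$\varphi(y)=\chi_{N+1}\big(e_{N+1}(\theta_0,0;y)\big)\prod_{t=1}^N\chi_t(y_t),\tag{12}$$
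with $\chi_1,\dots,\chi_N\in C_c^\infty(-1,1)$ and $\chi_{N+1}\in C_c^\infty(\mathbb R)$, is therefore a bounded linear functional of $\Phi_0$. A continuous function that integrates to zero against all the functions (12) vanishes on $(-1,1)^N\times\mathbb R$.

The next lemma is the central step.

**Lemma 6.** *There is an integer $s$ such that, for all $\Delta=(u,h)\in\mathbb R^d\times\mathcal S_0$,*
$$|u|+\|h\|_{H^{-s}}+\Big|\int x^2h(x)\,dx\Big|\le C\|D\Delta\|.$$
*Here $\|h\|_{H^{-s}}^2=\int|\mathscr Fh(\xi)|^2\langle\xi\rangle^{-2s}d\xi$ and $\mathscr Fh(\xi)=\int e^{\mathrm i\xi x}h(x)\,dx$.*

*Proof.* For a statistic $\varphi$, put $K_\beta^\varphi(z)=E_\beta(\varphi\mid Z_0=z)$ and $D_\Delta\varphi=\dot\pi(K^\varphi)+\pi(\dot K^\varphi)$. If $\varphi$ is a bounded linear functional of $\Phi_0$, then $D_\Delta\varphi$ is the same functional of $D\Delta$. For $h\in\mathcal S_0$, the first two coordinates give
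$$D_\Delta Y_1=\dot\pi(m)+\pi(m_u),\qquad D_\Delta Y_1^2=\dot\pi(m^2)+2\pi(m\,m_u)+\int x^2h.\tag{13}$$
By (5), the kernel $R_{m^2}$ belongs to $\mathcal S$. It therefore suffices to bound $|u|+\|h\|_{H^{-s}}$.

*Step 1: isolating one frequency.* The residual recursion is affine in the past residuals. When the last $p$ outputs are small, its coefficient matrix is close to the companion matrix of $\psi$, which is a strict contraction in some norm. So there is $\delta\in(0,1)$ such that, whenever $|y_1|,\dots,|y_N|\le\delta$,
$$|e_t(\theta_0,0;y)|\le C\quad(t\le N),\qquad|e_t(\theta_0,z;y)-e_t(\theta_0,0;y)|\le C\rho^t\langle z\rangle^C\quad(t\le N+1).$$
The density $f_0$ is bounded, Lipschitz and locally bounded below. For such $y\in\mathbb R^N$ it follows that
$$\frac{L(z;y)}{L(0;y)}\le\prod_t\big\{1+C\min(1,\rho^t\langle z\rangle^C)\big\}\le C\langle z\rangle^C.$$
In the same way, this ratio is bounded below by a positive constant when $z$ stays in a bounded set. Also $L(0;y)\ge C^{-N}$.

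Fix a nonnegative, nonzero $\chi_0\in C_c^\infty(-\delta,\delta)$. For $N\ge1$, put
$$\varphi_{N,\xi}=\exp\{\mathrm i\xi\,e_{N+1}(\theta_0,0;Y)\}\prod_{t\le N}\chi_0(Y_t).$$
Fourier inversion in $\omega_1,\dots,\omega_N$ gives
$$\int|D_\Delta\varphi_{N,\xi}|^2\,\varpi(d\xi)\le C^N\|D\Delta\|^2.\tag{14}$$
Integrating out $\varepsilon_{N+1}$ shows that $E_\beta(\varphi_{N,\xi}\mid Z_0=z)=\mathscr Ff(\xi)\,U_\beta(z)$, where
$$U_\beta(z)=E_\beta\Big[\exp\big\{\mathrm i\xi\big(m_\theta(Z_N)-m(G(0;Y_1,\dots,Y_N))\big)\big\}\prod_{t\le N}\chi_0(Y_t)\ \Big|\ Z_0=z\Big].$$
Hence
$$D_\Delta\varphi_{N,\xi}=\mathscr Fh(\xi)\,\pi(U)+\mathscr Ff_0(\xi)\{\dot\pi(U)+\pi(\dot U)\}.\tag{15}$$

At $\beta_0$, the phase in $U$ is at most $C|\xi|\rho^N\langle z\rangle^C$. Since $\pi$ has all moments, the bounds on $L$ give
$$\mathrm{Re}\,\pi(U)\ge(c-C|\xi|\rho^N)\int L(0;y)\prod_{t\le N}\chi_0(y_t)\,dy.$$
Choose $N=N(\xi)=\lceil C_1\ln(2+|\xi|)\rceil$ with $C_1$ large. Then $|\pi(U)|\ge C^{-N}$.

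The expression in braces in (15) has the form $u^\top v+\int Rh$. We claim that
$$|v|+\|R\|_k\le C_k^N\langle\xi\rangle^k\qquad\text{for every }k\ge1.$$
Regard the integrand defining $U_\beta$ as a function of $(\theta,z,x_1,\dots,x_N)$. By (9), its derivatives of order at most $k$ are bounded by $C_k^N\langle\xi\rangle^k\langle z\rangle^{C_k}\prod_t\langle x_t\rangle^{C_k}$. With (5), this handles $\dot\pi(U)$ and the $\theta$-derivative in $\pi(\dot U)$.

The remaining kernel is a sum over $t\le N$. Its $t$th term is the integral of the same integrand over $z$ and all noise values other than $x_t$. The integrand vanishes unless $|x_t+m(Z_{t-1})|\le1$. So any power of $\langle x_t\rangle$ can be replaced by a multiple of the same power of $\langle m(Z_{t-1})\rangle$, which is bounded by (9) in terms of $z$ and the earlier noise values. This proves the claim.

Put $\eta(\xi)=|D_\Delta\varphi_{N(\xi),\xi}|/|\pi(U)|$. On the set $\{\xi:N(\xi)=N\}$ we have $\langle\xi\rangle\ge ce^{N/C_1}$. Summing (14) over $N$, we can therefore fix $s$ so large that
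$$\int\eta(\xi)^2\langle\xi\rangle^{-2s}d\xi\le C\|D\Delta\|^2.$$
Let $\|h\|_*=\sup\{|\int Rh|:\|R\|_{s+1}\le1\}$. Any factor $C^{N(\xi)}$ grows only polynomially in $\xi$, while $\mathscr Ff_0$ decreases rapidly. So (15) gives, for every $k$,
$$|\mathscr Fh(\xi)|\le\eta(\xi)+C_k\langle\xi\rangle^{-k}\big(|u|+\|h\|_*\big).\tag{16}$$

*Step 2: compactness.* Suppose that the lemma fails for this $s$. Then there are $\Delta_n=(u_n,h_n)$ with $|u_n|+\|h_n\|_{H^{-s}}=1$ and $D\Delta_n\to0$. Along a subsequence, $u_n\to u$ and $h_n\to h$ weakly in $H^{-s}$.

The unit ball of $\|\cdot\|_{s+1}$ is relatively compact in $H^s(\mathbb R)$, so $\|h_n-h\|_*\to0$. By (16), $1\le o(1)+C(|u_n|+\|h_n\|_*)$. Hence $(u,h)\neq0$. Passing to the weak limit in (16) also shows that $\mathscr Fh$ decreases rapidly, so $h$ is a bounded smooth function. From now on, dots refer to this direction $(u,h)$.

The constraints defining $\mathcal S_0$ need not survive the limit. However, $R_m\in\mathcal S$, so the first identity in (13) gives
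$$\dot\pi(m)+\pi(m_u)=0.\tag{$*$}$$

Let $\varphi$ be of the form (12). It has compact support, so the argument in Step 1 shows that $D_\Delta\varphi$ has a Schwartz kernel in $h$. It therefore vanishes at the limit $(u,h)$. Changing variables from noise to outputs gives $D_\Delta\varphi=\int\varphi(y)\dot{\mathsf p}(y)\,dy$, where
$$\dot{\mathsf p}(y)=\dot\pi(L(\cdot;y))+\pi(\dot L(\cdot;y)),\qquad\dot L=\sum_t\{h(e_t)+f_0'(e_t)\dot e_t\}\prod_{i\ne t}f_0(e_i).$$
These expressions are well defined and continuous in $y$, because $h$ is bounded and continuous and (5) gives $|\dot\pi(g)|\le C\|g\|_{2,\nu}$. Consequently $\dot{\mathsf p}=0$ on $(-1,1)^N\times\mathbb R$ for every $N$.

*Step 3: a long run of zeros.* Fix $y\in(-1,1)^{n-1}\times\mathbb R$, and put
$$H_{N,\beta}(z)=L_\beta(G_\theta(z;0^N);y)-L(z^*;y).$$
By the product rule,
$$0=\frac{\dot{\mathsf p}(0^N,y)-L(z^*;y)\,\dot{\mathsf p}(0^N)}{f_0(e^*)^N}=\dot\pi(\Lambda_NH_N)+\pi\Big(\frac{\dot L(\cdot;0^N)}{f_0(e^*)^N}H_N\Big)+\pi(\Lambda_N\dot H_N).$$
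By (A2), the difference $G_\theta(z;0^N)-z^*_\theta$ and its first two derivatives in $(\theta,z)$ at $\theta_0$ are at most $C\rho^N\langle z\rangle^C$. Hence $\|H_N\|_{2,C}\le C\rho^N$. By Lemma 1(a),
$$\|\Lambda_N\|_{2,C}\le CN^2,\qquad|\dot L(z;0^N)|\le CN\langle z\rangle^Cf_0(e^*)^N.$$
So the first two terms tend to zero. By dominated convergence, the third tends to the positive number $\pi(\lim_N\Lambda_N)$ times the derivative of $\beta\mapsto L_\beta(z^*_\theta;y)$. That derivative must vanish:
$$\sum_{t\le n}\frac{h(e_t)+f_0'(e_t)\dot e_t}{f_0(e_t)}=0.$$
Here $e_t$ and $\dot e_t$ are the value and the total derivative of $\theta\mapsto e_t(\theta,z_\theta^*;y)$.

Subtract the same identity for $n-1$. As $y_n$ varies, $e_n$ ranges over $\mathbb R$ while $\dot e_n$ stays fixed. Therefore $h=-\tau f_0'$ for some constant $\tau$, and $\dot e_n=\tau$ for all $n$ and $y$.

For $n>q$, differentiate the equation $y_n=e_n+m_\theta(G_\theta(z_\theta^*;y_1,\dots,y_{n-1}))$. This gives
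$$m_u(z)=-\tau\Big(1+\sum_{j=1}^q\partial_{p+j}m(z)\Big)$$
on $\mathcal R$. By (3) and minimality, the identity holds for all $z$.

*Step 4: excluding a shift of the noise.* The last identity says that $\{Y_t\}$ also solves (1) with coefficients $\theta_0+\epsilon u$ and noise $\varepsilon_t+\epsilon\tau$, and with the same matrices $A_t$. The curve $\beta_\epsilon=(\theta_0+\epsilon u,f_0(\cdot-\epsilon\tau))$ has derivative $(u,h)$ at zero, and
$$\pi_{\beta_\epsilon}(m_{\theta_0+\epsilon u})=\pi(m)-\epsilon\tau.$$
Lemma 4 applies along this curve, as noted after its proof. Differentiating gives $\dot\pi(m)+\pi(m_u)=-\tau$. By $(*)$, $\tau=0$. Thus $h=0$ and $m_u=0$, so $(u,h)=0$. This contradicts Step 2. ∎

**Proof of Theorem 1.** Suppose that the laws agree. Apply Lemma 1(b) to the two stationary laws of $Z_0$, and then use (3). Conversely, under the stated conditions the stationary solution for $\beta_0$ also solves the model for $\beta$. The latter has only one stationary solution. ∎

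**Proof of Theorem 2.** (a) By the definition of $\hat\beta_n$,
$$\|M(\hat\beta_n)-M(\beta_0)\|\le2\|M_n-M(\beta_0)\|.$$
By Lemma 5, almost surely every limit point $\beta$ of $\hat\beta_n$ satisfies $M(\beta)=M(\beta_0)$. Testing with the functions (12) verifies the hypothesis of Lemma 1(b), with the measures $\pi_\beta$ and $\pi$. By (3) and minimality, $\beta=\beta_0$. Compactness of $\mathcal B$ gives (a).

(b) On a bounded subset of $\mathcal S$, we have $\|h\|_J\le C_\epsilon\|h\|_{H^{-s}}^{1-\epsilon}$ for every $\epsilon>0$. To see this, interpolate $H^{J+1}$ between $H^{-s}$ and a Sobolev space of high order. Then use
$$\langle x\rangle^J|h^{(i)}|=|h^{(i)}|^{1-\epsilon}\big(\langle x\rangle^{J/\epsilon}|h^{(i)}|\big)^\epsilon.$$
With Lemmas 5(a) and 6, this gives
$$\|M(\beta_0+\Delta)-M(\beta_0)-D\Delta\|\le C\|D\Delta\|^{1+c}\qquad\text{for }\beta_0+\Delta\in\mathcal B.$$
Put $\Upsilon_n=\sqrt n\,D(\hat\beta_n-\beta_0)$. By (a) and Lemma 5(b), $\Upsilon_n=O_p(1)$ and $\sqrt n\{M(\hat\beta_n)-M(\beta_0)\}=\Upsilon_n+o_p(1)$.

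Let $\mathbb T$ be the closure of the range of $D$, and let $\Pi$ be the orthogonal projection onto $\mathbb T$. Choose feasible directions $\Delta_1,\Delta_2,\dots$ whose images are dense in $\mathbb T$. Comparing $\hat\beta_n$ with $\beta_0+n^{-1/2}\Delta_i$ gives, for each $k$,
$$\|\Xi_n-\Upsilon_n\|\le\min_{i\le k}\|\Xi_n-D\Delta_i\|+o_p(1).$$
As $k\to\infty$, $\min_{i\le k}\|x-D\Delta_i\|$ decreases to $\|x-\Pi x\|$ uniformly on compact subsets of $\mathbb H$. Since $\Xi_n$ is tight, $\|\Xi_n-\Upsilon_n\|\le\|\Xi_n-\Pi\Xi_n\|+o_p(1)$. As $\Upsilon_n\in\mathbb T$, Pythagoras' theorem gives $\Upsilon_n=\Pi\Xi_n+o_p(1)$.

By Lemma 6, the map $D(u,h)\mapsto(u^\top,\int x^2h)^\top$ extends to a bounded linear map $T:\mathbb T\to\mathbb R^{d+1}$. Therefore
$$\sqrt n\begin{pmatrix}\hat\theta_n-\theta_0\\ \hat\sigma_n^2-\sigma_0^2\end{pmatrix}=\frac1{\sqrt n}\sum_{t=1}^nT\Pi\Psi_t+o_p(1),\qquad V=\sum_{k\in\mathbb Z}E\{(T\Pi\Psi_0)(T\Pi\Psi_k)^\top\}.\tag{17}$$
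Lemma 5(b) now proves (b).

(c) Suppose that $\mathbf c^\top V\mathbf c=0$. Put $\zeta_t=\mathbf c^\top T\Pi\Psi_t$, viewed as a function of the path. For two paths, define
$$\Omega(\mathbf y,\mathbf y')=\sum_{t\in\mathbb Z}\{\zeta_t(\mathbf y)-\zeta_t(\mathbf y')\}.$$
By (10), this series converges absolutely when the paths grow at most polynomially and their difference decays exponentially. By Lemma 2 and the Borel–Cantelli lemma, the paths below have these properties almost surely.

By (11), the autocovariances of $\zeta_t$ decay faster than any power. Since their sum is zero, the partial sums of $\zeta_t$ have bounded variance. A stationary sequence with this property is a coboundary (Leonov, 1961): $\zeta_t=\eta_t-\eta_{t+1}$, where the $\eta_t$ are the shifts of a square integrable function of the noise.

Resample $\varepsilon_1,\dots,\varepsilon_l$, and mark the new variables with a prime. Approximating $\eta_0$ by functions of finitely many noise values shows that $\eta_t-\eta_t'\to0$ in $L^2$ as $|t|\to\infty$. By telescoping, $\Omega(\mathbf Y,\mathbf Y')=0$ almost surely.

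Fix a typical past and a typical i.i.d. sequence of future noise values. For $x\in\mathbb R^l$, let $\mathbf Y^x$ consist of this past, then the outputs $x$, and then the continuation driven by the fixed future noise. Given the past, $(Y_1,\dots,Y_l)$ has a positive density. So $\Omega(\mathbf Y^x,\mathbf Y^{x'})=0$ for almost all $x,x'\in\mathbb R^l$. By (10), the left side is continuous, so it vanishes for all $x$, $x'$ and $l$.

Let $x\in\mathbb R^n$, and apply this to the strings $(0^N,x,0^N)$ and $0^{2N+n}$. As $N\to\infty$, both final states tend to $z^*$. The two continuations then differ by $o(1)\rho^t$ after $t$ steps, and by (10) this difference contributes $o(1)$ to $\Omega$. Shift the time origin to the start of $x$. The past and the continuation recede to infinity, and dominated convergence gives
$$\Omega(\bar x,\mathbf 0)=0,$$
where $\bar x$ is $x$ padded with zeros and $\mathbf 0$ is the zero path.

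This identity holds for every finite string $x$. Take $x=(Y_1,\dots,Y_n)$, generated under an arbitrary $\beta\in\mathcal B$. By (10) and Lemma 2, the boundary terms have a bounded fractional moment. Hence
$$0=\sum_{t=1}^n\{\zeta_t(\mathbf Y)-\zeta_0(\mathbf 0)\}+O_p(1).$$
By the ergodic theorem, $E_\beta\zeta_0=\zeta_0(\mathbf 0)$ for every $\beta\in\mathcal B$. Taking $\beta=\beta_0$ shows that this common value is zero. Thus $\mathbf c^\top T\Pi\{M(\beta)-M(\beta_0)\}=0$ on $\mathcal B$.

Differentiating along feasible directions gives $\mathbf c^\top(u^\top,\int x^2h)^\top=0$ on a dense subset of $\mathbb R^d\times\mathcal S_0$. Hence $\mathbf c=0$. ∎

**Proof of Theorem 3.** By stationarity, (17) holds on each block. By (11) and the functional central limit theorem, the $k$ normalized estimation errors converge jointly to i.i.d. centred normal variables. Their variance is positive by Theorem 2(c). The continuous mapping theorem gives the result. ∎
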